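# A Nearest Point Proof of M-Stationarity for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ye's theorem that a local solution of a differentiable mathematical program with equilibrium constraints (MPEC) is M-stationary under the MPEC Abadie constraint qualification. The proof also works under the weaker MPEC Guignard constraint qualification. The multiplier is read off from a single nearest point in a finite union of finitely generated cones. Apart from calculus, we need only the closedness of such cones, which we prove. No normal cone calculus, error bound, separation theorem or Farkas lemma is used. We also treat the other constraint qualifications in Ye's summary theorem, under their usual smoothness assumptions.

**Key words:** mathematical program with equilibrium constraints, M-stationarity, constraint qualifications, Farkas lemma

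**AMS subject classification:** 90C30, 90C33, 90C46

## 1 Introduction

We are concerned with necessary optimality conditions for the problem

$$
\begin{aligned}
\text{(MPEC)}\quad \min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^\top H(z)=0,
\end{aligned}
$$

with $f:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^q$ and $G,H:R^n\to R^m$.

Ye [13, Theorem 3.1] proved that a local solution is M-stationary whenever the MPEC Abadie constraint qualification (CQ) of [4] holds there. Her proof rests on the multiplier rule for limiting normals, Robinson's theorem on polyhedral multifunctions [12] and exact penalization. The result was extended to the MPEC Guignard CQ in [5, 6], again by variational analysis.

The simplest proof known to us is that of Harder [9]. It applies the Farkas lemma to every branch of the problem and forms the convex hull of the resulting multipliers. It then solves a least norm problem in this hull for each branch, selects the branch with the largest value, and compares it with the neighbouring branches by strict convexity.

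In this paper all of these steps, including the Farkas lemma, are replaced by one minimization. In the notation of §2, we minimize

$$(1+c^\top d)^2+\|y-Ad\|^2\qquad\text{over } d\in R^n,\ y\in D.$$

Varying $d$ gives the multiplier equation, varying $y$ gives the sign conditions, and scaling $(d,y)$ shows that the multiplier of the objective is positive.

Two earlier ideas lie behind this argument. The first is the classical proof of the Farkas lemma by a least squares residual (see e.g. [3]). The second, and the closest, is due to Benko and Gfrerer [2], who obtain M-stationary multipliers from solutions of an auxiliary program which in our notation minimizes $c^\top d+\frac12\|y-Ad\|^2$. That program is not coercive, so its solvability is a separate matter. One must show that it is bounded below, as Gfrerer [8, Lemma 8] does by metric subregularity, and then invoke an existence theorem for quadratic programs such as [7]. Our contribution is to pose a nearest point problem instead, for which closedness alone gives a solution. The theorem then becomes no harder than the Farkas lemma, which is one of its special cases.

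Section 2 contains the whole proof of the main theorem. Section 3, which is not needed for it, covers the remaining conditions in [13, Theorem 3.2]. The sufficient conditions of [13] are not discussed.

Throughout, $z^*$ is a point of the feasible set $\mathcal Z$. As in [13], $f$ and the binding constraint functions are differentiable at $z^*$, and the nonbinding ones are continuous there. The norm is Euclidean, and a cone need not be convex.

## 2 Stationary points and the main theorem

We use the index sets

$$
\begin{aligned}
I_g&:=\{i: g_i(z^*)=0\}, & \alpha&:=\{i: G_i(z^*)=0<H_i(z^*)\},\\
\beta&:=\{i: G_i(z^*)=0=H_i(z^*)\}, & \gamma&:=\{i: G_i(z^*)>0=H_i(z^*)\}.
\end{aligned}
$$

Collect the binding constraints in the map

$$F:=\big(-g_{I_g},\ -h,\ G_\alpha,\ H_\gamma,\ (G_i,H_i)_{i\in\beta}\big):R^n\to R^k .$$

Let $A$ be the Jacobian of $F$ at $z^*$ and let $c:=\nabla f(z^*)$. With $\ell:=q+|\alpha|+|\gamma|$, put

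$$
\begin{aligned}
C&:=(R_+\times\{0\})\cup(\{0\}\times R_+), & D&:=R_+^{|I_g|}\times\{0\}^{\ell}\times C^{|\beta|},\\
N&:=R_+^2\cup(R\times\{0\})\cup(\{0\}\times R), & \Lambda&:=R_+^{|I_g|}\times R^{\ell}\times N^{|\beta|}.
\end{aligned}
$$

These four sets are closed cones. We have $F(z^*)=0$, and a point $z$ near $z^*$ is feasible exactly when $F(z)\in D$.

### 2.1 Primal conditions

The tangent cone and the MPEC linearized cone at $z^*$ are

$$
\begin{aligned}
\mathcal T&:=\{d:\ \exists\, t_j\downarrow0,\ d_j\to d \text{ with } z^*+t_jd_j\in\mathcal Z\},\\
\mathcal T^{lin}_{MPEC}&:=\{d:\ Ad\in D\}.
\end{aligned}
$$

**Definition 2.1 (MPEC Abadie CQ and MPEC Guignard CQ)** *The MPEC Abadie CQ holds at $z^*$ if $\mathcal T=\mathcal T^{lin}_{MPEC}$. The MPEC Guignard CQ holds at $z^*$ if these two cones have the same polar cone.*

If $z^*$ is a local solution and $d\in\mathcal T$, then dividing $f(z^*+t_jd_j)-f(z^*)\ge0$ by $t_j$ and passing to the limit gives $c^\top d\ge0$. Under either CQ, a local solution therefore satisfies

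$$c^\top d\ge0\quad\text{whenever } Ad\in D. \tag{1}$$

### 2.2 Dual conditions

**Definition 2.2 (M-stationary point)** *The point $z^*$ is M-stationary if there are multipliers such that*

$$0=\nabla f(z^*)+\sum_{i\in I_g}\lambda_i^g\nabla g_i(z^*)+\sum_{i=1}^q\lambda_i^h\nabla h_i(z^*)-\sum_{i=1}^m\big[\lambda_i^G\nabla G_i(z^*)+\lambda_i^H\nabla H_i(z^*)\big],$$

*where $\lambda^g_{I_g}\ge0$, $\lambda^G_\gamma=0$, $\lambda^H_\alpha=0$, and for each $i\in\beta$ either $\lambda_i^G,\lambda_i^H>0$ or $\lambda_i^G\lambda_i^H=0$.*

The terms with $\lambda^G_\gamma$ and $\lambda^H_\alpha$ are simply omitted. The last requirement says that $(\lambda_i^G,\lambda_i^H)\in N$. Hence $z^*$ is M-stationary if and only if

$$c=A^\top\lambda\quad\text{for some }\lambda\in\Lambda. \tag{2}$$

### 2.3 M-stationarity by a nearest point

We must show that (1) implies (2). The following two facts are standard, and we include their proofs.

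**Lemma 2.1** *A finitely generated cone $\{\sum_{j=1}^s t_jv_j: t\ge0\}$ is closed.*

**Proof.** Write a point of the cone as $\sum_{j\in J}t_jv_j$ with all $t_j>0$ and $J$ as small as possible. The vectors $v_j$ $(j\in J)$ are linearly independent. Otherwise $\sum_{j\in J}\sigma_jv_j=0$ with some $\sigma_j>0$, and replacing $t$ by $t-\tau\sigma$, where $\tau:=\min\{t_j/\sigma_j:\sigma_j>0\}$, would shrink $J$. So the cone is a finite union of images of orthants under injective linear maps, and each such image is closed. ∎

**Lemma 2.2** *If $y$ is a point of $D$ nearest to $w$, then $y-w\in\Lambda$.*

**Proof.** It suffices to consider each factor of $D$ separately. For $\{0\}$ there is nothing to prove, and for $R_+$ we have $y=\max\{w,0\}\ge w$.

Consider $C$. If some $y_i>0$, then $y$ can move both ways along that axis, so $y_i-w_i=0$. If $y=0$, then $w\le0$, since a positive entry $w_i$ would give a nearer point on the $i$th half-axis. In both cases $y-w\in N$. ∎

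**Theorem 2.1 (M-stationarity)** *Condition (1) implies (2). In particular, a local solution of MPEC at which the MPEC Abadie CQ or the MPEC Guignard CQ holds is M-stationary.*

**Proof.** The set $R^n\times D$ is a finite union of finitely generated cones, and hence so is its linear image

$$S:=\{(c^\top d,\ y-Ad):\ d\in R^n,\ y\in D\}.$$

By Lemma 2.1, $S$ is closed, and by (1) it does not contain $(-1,0)$. So $S$ has a point nearest to $(-1,0)$, at a positive distance. That is,

$$\varphi(d,y):=(1+c^\top d)^2+\|y-Ad\|^2$$

attains a positive minimum over $R^n\times D$, say at $(\bar d,\bar y)$. Put $r:=1+c^\top\bar d$ and $v:=\bar y-A\bar d$.

- Since $\bar d$ minimizes $\varphi(\cdot,\bar y)$ over $R^n$, we have $rc=A^\top v$.
- Since $\bar y$ is a point of $D$ nearest to $A\bar d$, Lemma 2.2 gives $v\in\Lambda$.
- Since $t=1$ minimizes $\varphi(t\bar d,t\bar y)=(1+t(r-1))^2+t^2\|v\|^2$ over $t>0$, we have $r(r-1)+\|v\|^2=0$. Thus $r=r^2+\|v\|^2=\varphi(\bar d,\bar y)>0$.

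Hence $\lambda:=v/r$ satisfies (2). ∎

**Remark:** For $m=q=0$, the implication from (1) to (2) is the Farkas lemma. That lemma represents a finitely generated cone as an intersection of closed half-spaces, and so implies Lemma 2.1. The only fact about polyhedra that we have used is therefore a consequence of the theorem itself.

## 3 Further constraint qualifications

We now recover the other cases of [13, Theorem 3.2]. The conditions of Mangasarian-Fromovitz type are handled by the Fritz John condition [13, Theorem 2.1]. We derive it from Lemma 2.2 by the penalty method of McShane [11], which Kanzow and Schwartz [10] applied to MPEC. No novelty is claimed for this derivation.

**Proposition 3.1 (Fritz John condition)** *Let $z^*$ be a local solution. Suppose that $f$ and $F$ are differentiable near $z^*$, with derivatives continuous at $z^*$. Then $rc=A^\top\lambda$ for some nonzero $(r,\lambda)\in R_+\times\Lambda$.*

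**Proof.** Take a closed ball $B$ centred at $z^*$ on which $f$ and $F$ are differentiable, and so small that $z^*$ minimizes $f$ on $\{z\in B:F(z)\in D\}$. Let $z_j$ minimize

$$f(z)+\|z-z^*\|^2+\tfrac j2\operatorname{dist}(F(z),D)^2$$

over $B$. The minimum is at most $f(z^*)$. Hence every cluster point $\bar z$ of $(z_j)$ satisfies $F(\bar z)\in D$ and $f(\bar z)+\|\bar z-z^*\|^2\le f(z^*)$, which forces $z_j\to z^*$.

Let $y_j$ be a point of $D$ nearest to $F(z_j)$. Then $z_j$ remains a minimizer when the distance is replaced by $\|y_j-F(z)\|$. For large $j$ it is interior to $B$, so

$$\nabla f(z_j)+2(z_j-z^*)=F'(z_j)^\top\lambda_j,\qquad \lambda_j:=j\,(y_j-F(z_j)).$$

By Lemma 2.2, $\lambda_j\in\Lambda$. Divide by $\|(1,\lambda_j)\|$ and pass to a subsequence along which $(1,\lambda_j)/\|(1,\lambda_j)\|$ converges. Since $\Lambda$ is a closed cone, the limit is the required pair. ∎

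In the next definition all gradients are taken at $z^*$, and the smoothness in Proposition 3.1 is part of each condition. For $P,Q\subseteq\beta$, let $E(P,Q)$ be the family of vectors $\nabla h_i$ $(1\le i\le q)$, $\nabla G_i$ $(i\in\alpha\cup Q)$ and $\nabla H_i$ $(i\in\gamma\cup P)$. Call $(P,Q)$ *regular* if this family is linearly independent and some $d\perp E(P,Q)$ has $\nabla g_i^\top d<0$ for all $i\in I_g$.

**Definition 3.1 (NNAMCQ, MPEC MFCQ and MPEC GMFCQ)**

- *NNAMCQ holds if $\lambda=0$ is the only $\lambda\in\Lambda$ with $A^\top\lambda=0$.*
- *MPEC MFCQ holds if $(\beta,\beta)$ is regular.*
- *MPEC GMFCQ holds if both of the following are true.*
  - *(i) For each partition $(P,Q,U)$ of $\beta$ with $U\ne\emptyset$, some $d\perp E(P,Q)$ has $\nabla g_i^\top d\le0$ $(i\in I_g)$ and makes the numbers $\nabla G_i^\top d,\ \nabla H_i^\top d$ $(i\in U)$ nonnegative and not all zero.*
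  - *(ii) Each partition $(P,Q)$ of $\beta$ is regular.*

**Corollary 3.1** *A local solution satisfying any condition of Definition 3.1 is M-stationary.*

**Proof.** NNAMCQ excludes $r=0$ in Proposition 3.1, so it suffices to show that the other two conditions imply NNAMCQ. Let $\lambda\in\Lambda$ and $A^\top\lambda=0$.

Suppose that $(P,Q)$ is regular, $\lambda^G=0$ on $\beta\setminus Q$, and $\lambda^H=0$ on $\beta\setminus P$. With $d$ as in the definition of regularity, $\lambda^\top Ad=0$ gives $\lambda^g=0$. Linear independence then gives $\lambda=0$. Taking $P=Q=\beta$ settles MPEC MFCQ.

Under MPEC GMFCQ, let $U:=\{i\in\beta:\lambda_i^G,\lambda_i^H>0\}$, $P:=\{i\in\beta:\lambda_i^G=0\}$ and $Q:=\beta\setminus(P\cup U)$, so that $\lambda^H_Q=0$. If $U\ne\emptyset$, the vector in (i) gives $\lambda^\top Ad>0$, which is impossible. So $U=\emptyset$, and by (ii) the preceding paragraph applies. ∎

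Recall that $\psi$ is *pseudoconcave* at $z^*$ if $\nabla\psi(z^*)^\top(z-z^*)\le0$ implies $\psi(z)\le\psi(z^*)$. It is *pseudoaffine* at $z^*$ if both $\psi$ and $-\psi$ are pseudoconcave there. Let $W$ be the set of $i\in I_g$ for which $g_i$ is not pseudoconcave at $z^*$.

**Definition 3.2 (MPEC Arrow-Hurwicz-Uzawa CQ)** *This CQ holds at $z^*$ if all $h_i$ and all binding $G_i,H_i$ are pseudoaffine at $z^*$, and some $d\in\mathcal T^{lin}_{MPEC}$ has $\nabla g_i(z^*)^\top d<0$ for all $i\in W$.*

The case $W=\emptyset$ is the MPEC weak reverse convex CQ. It includes the MPEC linear CQ, in which all constraint functions are affine.

**Remark:** In [13, Proposition 3.1] the condition of Definition 3.2 is stated to imply the MPEC Zangwill CQ, and hence the MPEC Abadie CQ. This implication can fail. Take $G=z_1$, $H=z_2$, $g=z_1^2-z_2$ and $z^*=0$. Definition 3.2 holds with $d=(0,1)$, but $\mathcal T=\{0\}\times R_+$ while $\mathcal T^{lin}_{MPEC}=C$. M-stationarity nevertheless follows, as we show next.

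**Proposition 3.2** *A local solution satisfying the MPEC Arrow-Hurwicz-Uzawa CQ is M-stationary.*

**Proof.** Let $b\in R^k$ have entry $1$ in the rows belonging to $g_i$ $(i\in W)$ and entry $0$ elsewhere. Consider the MPEC

$$\min\ c^\top d\quad\text{s.t.}\quad Ad-b\in D. \tag{3}$$

A large multiple of the vector in Definition 3.2 is feasible for (3).

Let $d$ be feasible for (3) and let $t>0$ be small. Then $g_i(z^*+td)<0$ for $i\in W$ by differentiability, and $g_i(z^*+td)\le0$ for $i\in I_g\setminus W$ by pseudoconcavity. Each remaining component of $F(z^*+td)$ is nonnegative if the same component of $Ad$ is nonnegative, and zero if that component is zero, because these functions are pseudoaffine. Hence $z^*+td\in\mathcal Z$, and so $c^\top d\ge0$.

The objective values of (3) form the set $\{s:(s,-b)\in S\}$, where $S$ is the closed set in the proof of Theorem 2.1. This set of values is nonempty, closed and bounded below, so (3) has a solution $\bar d$.

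The constraints of (3) are affine, so every direction in its MPEC linearized cone at $\bar d$ is a feasible direction. Theorem 2.1 therefore applies to (3) at $\bar d$. It gives $c=A^\top\lambda$, with multiplier zero for the constraints that are not binding at $\bar d$. The inequality multipliers are nonnegative. A pair that is degenerate at $\bar d$ has its multipliers in $N$, and any other pair has a zero multiplier. Hence $\lambda\in\Lambda$. ∎

Four conditions remain. The *MPEC Zangwill CQ* requires $\mathcal T^{lin}_{MPEC}$ to lie in the closure of the cone of feasible directions. The *MPEC Kuhn-Tucker CQ* requires the same for the cone of attainable directions, that is, of initial velocities of feasible arcs. Both of these closures lie in the closed cone $\mathcal T$.

A *branch* is the nonlinear program obtained from $\min\{f(z):F(z)\in D\}$ by replacing each factor $C$ by one of its half-axes. *Piecewise MFCQ* (for continuously differentiable data) and the *piecewise Slater condition* require the respective classical condition for every branch. In nonlinear programming, each of these conditions makes the tangent cone equal to the linearized cone (see e.g. [1, Chapter 5]). The tangent cones of the branches lie in $\mathcal T$, and the union of their linearized cones is $\mathcal T^{lin}_{MPEC}$.

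In all four cases, then, $\mathcal T^{lin}_{MPEC}\subseteq\mathcal T$, so (1) holds at a local solution and Theorem 2.1 applies. Together with Corollary 3.1 and Proposition 3.2, this proves the following.

**Theorem 3.1** *A local solution $z^*$ of MPEC is M-stationary if any one of the following holds at $z^*$:*

- *(a) the MPEC Guignard, Abadie, Kuhn-Tucker or Zangwill CQ, or the piecewise Slater condition;*
- *(b) the MPEC Arrow-Hurwicz-Uzawa, weak reverse convex or linear CQ;*
- *(c) NNAMCQ, MPEC MFCQ, MPEC GMFCQ or piecewise MFCQ, with $f$ and the binding constraint functions continuously differentiable at $z^*$.*
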